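# On the Critical Temperature of Gibbs Sampling for Integer Least-Square Problems with Tall Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the temperature $\alpha$ of the Gibbs sampler can be lowered before its mixing time stops being polynomial. The setting is the binary integer least-square problem with unit-variance Gaussian noise and an $M\times N$ i.i.d. Gaussian channel, where $C_0N\le M\le N^{1+o(1)}$ for a large absolute constant $C_0$. The received signal-to-noise ratio per symbol is $(c+o(1))\log N$ for a fixed $c>0$. For $c<1$, the transition is at $\alpha^2=N^{-c/2+o(1)}$. With high probability, the relaxation time is at most $35N$ for all $\alpha^2\ge N^{-c/2+\epsilon}$, while at any prescribed temperature it is at least $\exp(N^{-c/2-\epsilon}/\alpha^2)$. For $c>1$ the transition disappears, and with high probability the bound $35N$ holds at every temperature.

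## I. Introduction

Maximum-likelihood (ML) detection in a multiple-antenna system is an integer least-square (LS) problem, and the Gibbs sampler is a simple randomized method for solving it. Its one parameter is the temperature $\alpha$. A low temperature gives the optimal vector more stationary weight, but it may slow the chain down.

Xu, Dimakis and Hassibi [1] related this slowdown to local minima. They showed that a channel with orthogonal columns mixes fast at every temperature, and that one local minimum forces a mixing time of $e^{\Omega(1/\alpha^2)}$ as $\alpha\to0$. They concluded that $\alpha^2$ should often grow in proportion to the SNR. The constant in their exponent depends on the instance, and the journal version [2] leaves the dependence on the dimension open.

General bounds are known for Ising models. The spectral conditions of [3], [4] apply to the channels considered here only when $\alpha^2\ge N^{-o(1)}$. Bandeira, El Alaoui and Rödder [5] go beyond spectral conditions for measures whose samples have high overlap, and Paliy and Sohn [6] combine a local functional inequality with an inward drift. In the other direction, Sellke [7] and Mikulincer and Sohn [8] prove slow mixing for certain zero-field models using gapped states. To our knowledge, none of these results locates the transition for integer LS problems.

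In this paper we locate it, up to a factor $N^{o(1)}$, for Gaussian channels with $C_0N\le M\le N^{1+o(1)}$ receive dimensions and received SNR $(c+o(1))\log N$. For $\alpha^2=N^{-b}$ with $b$ fixed, the following holds with high probability.

| Range | Local minima | Relaxation time |
|---|---|---|
| $c<1,\ b>c/2$ | present | at least $\exp(N^{b-c/2-o(1)})$ |
| $c<1,\ b<c/2$ | present | between $N$ and $35N$ |
| $c>1$, any $b$ | absent | between $N$ and $35N$ |

The first row is our main result, and it needs only $M\ge2N$ in place of $M\ge C_0N$. It gives the lower bound of [1] an explicit dependence on $N$. The other two rows show that, apart from the boundary cases, no superpolynomial lower bound holds in a larger range.

Our bottleneck is a Hamming ball of radius about $N^{1-c}$, where [1] uses a single state. The proof starts from the observation, known in spin-glass physics [9], that low-energy states have few nearly free coordinates. We turn this into a concentration bound by integration by parts. A positive-temperature analogue of Ekeland's variational principle [10] then produces a ball that traps the chain. The upper bound follows the plan of [5], [6], using Ginibre's duplicate variables [11] and the Lyapunov method of [12].

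Sections II and III give the model and the background. Sections IV and V prove the lower and upper bounds. Section VI treats local minima and the choice of temperature, and Section VII concludes.

## II. System Model

The received signal is
$$y=\sqrt{\mathrm{SNR}/N}\,Hx^*+v,$$
where $H\in\mathbb R^{M\times N}$ and $v\in\mathbb R^M$ have independent $\mathcal N(0,1)$ entries and $x^*\in\{\pm1\}^N$. By symmetry we take $x^*=-\mathbf 1$. The received SNR per symbol is $\rho=M\cdot\mathrm{SNR}/N$. Throughout the paper we assume
$$2N\le M\le N^{1+o(1)},\qquad \rho=(c+o(1))\log N,\qquad c>0\text{ fixed}.\tag{1}$$
This covers a fixed aspect ratio with logarithmic SNR, and also a fixed SNR with $M=\Theta(N\log N)$.

We take $N$ large, and "w.h.p." means with probability tending to one. Constants in $O(\cdot)$ may depend on $c$. With $Q$ the Gaussian tail function, put
$$L=\log N,\qquad t_0=L^{-2},\qquad n=NQ(\sqrt\rho)=N^{1-c/2+o(1)}.$$

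Let $G=H^TH/M$, let $J$ be $G$ with its diagonal set to zero, and let $h=H^Ty/\sqrt{M\rho}$. The ML vector $\hat x$ minimizes
$$F(x)=\tfrac14x^TJx-\tfrac12h^Tx.$$
Almost surely $F$ has no ties. For a set $D$ of indices, $x^D$ is $x$ with the signs in $D$ flipped, and $x_D$ is $x$ with the entries outside $D$ set to zero. Then
$$F(x^D)-F(x)=\sum_{i\in D}\ell_i(x)+x_D^TJx_D,\qquad \ell_i(x)=x_i(h-Jx)_i.\tag{2}$$
We call $\ell_i(x)$ the *margin* of coordinate $i$. Hamming distance is denoted by $d(\cdot,\cdot)$, and principal submatrices by $G_S$ and $J_S$.

Define $a(0)=0$ and $a(k)=\sqrt{(k/N)\log(e^2N/k)}$. On $1\le k\le N$, both $a(k)$ and $a(k)^4/k$ increase, while $a(k)^2/k$ decreases.

**Lemma II.1.** *W.h.p. $H$ has the following properties, in which case we call it regular.*

- *(R1) $I/16\preceq G\preceq4I$.*
- *(R2) For every $S$, both $\|G_S-I\|$ and $\|J_S\|$ are at most $30\sqrt{N/M}\,a(|S|)=O(\sqrt{|S|L/M})$.*
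- *(R3) If $|S|=m\ge L^4$, then fewer than $m/2$ indices $j\notin S$ satisfy $\sum_{i\in S}J_{ij}^2<m/(64M)$.*

*Proof.* The singular values of an $M\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt M$, except with probability $2e^{-u^2/2}$ [13]. This gives (R1).

Take $u=2\sqrt{k\log(e^2N/k)}$ and a union bound over all $S$. This gives $\|G_S-I\|\le15\sqrt{N/M}\,a(|S|)$. Removing the diagonal at most doubles the norm, so (R2) follows.

For (R3), condition on the columns in $S$, with $G_S\succeq I/16$. The vectors $(J_{ij})_{i\in S}$ for $j\notin S$ are independent $\mathcal N(0,G_S/M)$. Each is too short with probability at most $\mathbb P(\chi_m^2\le m/4)\le e^{-m/4}$. The union bound is $\sum_{m\ge L^4}N^{2m}e^{-m^2/8}=o(1)$. ∎

Put $\eta=h-Gx^*$ and $\zeta=G^{-1}\eta$. Given $v$, the $\eta_i$ are i.i.d. $\mathcal N(0,\|v\|^2/(M\rho))$. Given $H$, we have $\eta\sim\mathcal N(0,G/\rho)$ and $\zeta\sim\mathcal N(0,G^{-1}/\rho)$, and the density $p$ of $h$ satisfies
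$$\nabla\log p(h)=-\rho\zeta.\tag{3}$$
Write $x=-\mathbf1+2z$, so that $|z|=\sum_iz_i$ counts the errors in $x$. With $g_i=\eta_i-G_{ii}$,
$$F(x)-F(x^*)=z^TGz-\eta^Tz=z^TJz-g^Tz.\tag{4}$$

**Lemma II.2.** *Let $\mathcal L=\{x:F(x)\le F(\hat x)+n/L^3\}$. W.h.p., $\|\eta\|_\infty$ and $\|\zeta\|_\infty$ are $O(1)$, and every $x\in\mathcal L$ has $|z|\le L^2n$. If $c<1$, then w.h.p. every $x\in\mathcal L$ also has $n\le\zeta^Tx\le3n$.*

*Proof.* For regular $H$, the entries of $\eta$ and $\zeta$ have variance $O(1/L)$. This gives the first claim.

W.h.p. $\|v\|^2/M$ and all $G_{ii}$ are $1+o(t_0)$. Since $\rho t_0\to0$, we also have $Q(\sqrt\rho(1+O(t_0)))=(1+o(1))Q(\sqrt\rho)$.

Let $x\in\mathcal L$. By (4) and (R1),
$$|z|/32\le\sum_i(\eta_i-1/32)_++n/L^3.$$
By Markov's inequality, the right side is w.h.p. at most $N^{1-c'}$ for some $c'>0$. Now (R2) gives $z^TGz\ge(1-t_0)|z|$, and hence
$$t_0|z|\le\sum_i(\eta_i-1+2t_0)_++n/L^3.$$
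Given a typical $v$, this sum has mean $O(n/\rho)$. Therefore $|z|\le L^2n$ w.h.p.

Suppose now that $c<1$, and put $z_i^0=\mathbf 1\{g_i>0\}$. The two binomial counts $\#\{i:\eta_i>1\pm2t_0\}$ are w.h.p. both $(1+o(1))n$. Thus $|z^0|=(1+o(1))n$, and only $o(n)$ indices have $|g_i|\le t_0$.

Compare $z$ with $z^0$ in (4). By (R2), each quadratic term is at most $n/L^3$ in absolute value, so
$$\sum_{i:z_i\ne z_i^0}|g_i|\le3n/L^3.$$
Hence $z$ and $z^0$ differ in $o(n)$ places, and $\zeta^Tz=\zeta^Tz^0+o(n)$.

Given a regular $H$, the variable $\zeta_i-\eta_i/G_{ii}$ is independent of $\eta_i$ and has variance at most $16/\rho$. It follows that $\mathbb E\sum_iz_i^0|\zeta_i-1|=o(n)$, so w.h.p. $\zeta^Tz^0=(1+o(1))n$. Finally, $\zeta^T\mathbf1=O(\sqrt N)=o(n)$ w.h.p. Thus $\zeta^Tx=(2+o(1))n$, uniformly on $\mathcal L$. ∎

## III. Gibbs Sampling and Mixing Time

As in [1], the stationary distribution is proportional to $\exp(-\|y-\sqrt{\mathrm{SNR}/N}Hx\|^2/(2\alpha^2))$. In our notation,
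$$\pi(x)=\pi_h(x)\propto e^{-\beta F(x)},\qquad\beta=2\rho/\alpha^2.$$
Each step picks a uniform coordinate and resamples it from its conditional law. The transition matrix $P$ is reversible and positive semidefinite, with Dirichlet form
$$\mathcal D(f)=\frac1{2N}\sum_{i,x}\frac{\pi(x)\pi(x^i)}{\pi(x)+\pi(x^i)}\big(f(x)-f(x^i)\big)^2.$$
The relaxation time is $t_{rel}=\sup_f\operatorname{Var}_\pi(f)/\mathcal D(f)$. The choice $f=x_1$ shows that $t_{rel}\ge N$. The mixing time to total variation distance $1/4$ satisfies [14]
$$(t_{rel}-1)\log2\le t_{mix}\le\lceil t_{rel}\log(4/\pi_{\min})\rceil.\tag{5}$$

We use one result on Ising models.

**Theorem III.1** (Eldan, Koehler and Zeitouni [3]). *Let $\mu(\sigma)\propto\exp(\frac12\sigma^TB\sigma+w^T\sigma)$ on $\{\pm1\}^k$, where $0\preceq B\prec I$. For every function $\psi$,*
$$(1-\|B\|)\operatorname{Var}_\mu\psi\le\sum_i\mathbb E_\mu\operatorname{Var}(\psi\mid\sigma_{-i}).$$

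## IV. Mixing Time below the Critical Temperature

**Theorem IV.1.** *Assume (1) with $c<1$, and fix $\epsilon>0$. For every deterministic sequence $\alpha=\alpha_N>0$, w.h.p.*
$$t_{rel}\ge\exp\big(N^{-c/2-\epsilon}/\alpha^2\big).$$

By (5), the mixing time obeys the same bound up to a constant factor. We need two lemmas. The first says that a stationary sample has few small margins.

**Lemma IV.2.** *Let $H$ be regular. For every $h$ and every $t\ge\max(M^{-1/2},3L/\beta)$,*
$$\mathbb E_{x\sim\pi_h}\#\{i:\ell_i(x)\le t\}\le5L^4Mt^2.$$

*Proof.* Put $m=\lceil L^4Mt^2\rceil$. Suppose that $x$ has margins at most $t$ on a set $S=S_1\cup S_2$, where $S_1$ and $S_2$ are disjoint and have size $m$. We will find a nonempty $D\subseteq S$ with
$$F(x^D)-F(x)\le-t|D|.\tag{6}$$

Let $\tilde J_{ij}=x_ix_jJ_{ij}$ and $q=L^{-2}$. Define a random $\xi\in[0,1]^S$ as follows. On $S_1$ its entries are independent Bernoulli$(q)$. For $j\in S_2$, put
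$$Y_j=\sum_{i\in S_1}\tilde J_{ij}(\xi_i-q),\qquad \xi_j=q\mathbf1\{Y_j<0\}.$$
We have $2\mathbb E[\xi_jY_j]=-q\mathbb E|Y_j|$, and $\tilde J$ has zero diagonal. Therefore
$$\mathbb E\,\xi^T\tilde J\xi\le-q\sum_{j\in S_2}\mathbb E|Y_j|+4q^2m\|J_S\|.$$

By (R3), at least $m/2$ indices $j$ have $V_j:=\mathbb EY_j^2\ge qm/(128M)$. This exceeds $\max J_{ij}^2=O(L/M)$, so $\mathbb EY_j^4\le4V_j^2$. Hölder's inequality gives $\mathbb E|Y_j|\ge\sqrt{V_j}/2$ for these $j$. Using (R2) and $t\le L^{-2}\sqrt{m/M}$, we get
$$\mathbb E\Big[\xi^T\tilde J\xi+2t\sum_i\xi_i\Big]\le qm\sqrt{\frac mM}\Big(-\frac1{50L}+O(L^{-3/2})+\frac4{L^2}\Big)<0.$$
The expression inside the expectation is multilinear in $\xi$, so it is negative at some vertex $\mathbf1_D$. By (2), this $D$ satisfies (6).

The states that admit such a $D$ have total probability at most
$$\sum_{D\ne\emptyset}\sum_x\pi(x^D)e^{-\beta t|D|}=(1+e^{-\beta t})^N-1\le1/N.$$
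The expected count is therefore at most $2m+1\le5L^4Mt^2$. ∎

The second lemma says that $\pi$ is usually concentrated very close to its own sample.

**Lemma IV.3.** *Let $H$ be regular. Draw $h\sim p$ and then $x\sim\pi_h$. For all $\beta>0$, $\lambda\ge0$ and integers $1\le s\le N$,*
$$\mathbb P\Big(\pi_h\{x':d(x,x')\ge s\}>e^{-\lambda}\Big)\le\frac{L^{10}(1+\lambda)}{\beta}\sqrt{\frac Ms}.$$

*Proof.* Put $\tau=L\sqrt{s/M}$. We may assume $\beta\tau\ge L^{11}(1+\lambda)$, since otherwise the bound exceeds one.

For each fixed $x$, use the margins $\ell_i=\ell_i(x)$ as coordinates for $h$. By (2), $\pi_h(x)=1/Z$, where
$$Z=\sum_D\exp\Big(-\beta\sum_{i\in D}\ell_i-\beta x_D^TJx_D\Big)\ge1.$$
Let $Z_s$ be the same sum restricted to $|D|\ge s$. Write $\langle\cdot\rangle$ and $\langle\cdot\rangle_s$ for the corresponding averages over $D$. We must bound the probability that $Y:=\log(Z_s/Z)$ exceeds $-\lambda$.

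Let $u(t)=1$ for $t\le\tau$ and $u(t)=\tau^2/t^2$ for $t>\tau$. Define
$$U(D)=\sum_{i\in D}u(\ell_i),\qquad f=\min(1-Y,1+\lambda).$$
Both $f$ and $u$ are bounded and Lipschitz, so $\partial_{\ell_i}\big(f\,u(\ell_i)\,p/Z\big)$ integrates to zero. Sum over $i$ and $x$ and use (3):
$$\mathbb E\Big[\sum_iu(\ell_i)\partial_if+\beta f\langle U\rangle\Big]=\mathbb E\Big[f\sum_i\big(|u'(\ell_i)|+\rho\,u(\ell_i)x_i\zeta_i\big)\Big].\tag{7}$$

*The right side of (7).* Apply Lemma IV.2 at $t=2^j\tau$ for $j\ge0$. On $(2^j\tau,2^{j+1}\tau]$ we have $u\le4^{-j}$ and $|u'|\le2\cdot8^{-j}/\tau$. Hence, for every $h$,
$$\mathbb E_{\pi_h}\sum_i|u'(\ell_i)|=O(L^5\sqrt{sM}),\qquad\mathbb E_{\pi_h}\sum_iu(\ell_i)=O(L^7s).$$
In the second sum, the scales $j>\log_2N$ contribute at most one in total. Since $\mathbb E\|\zeta\|_\infty=O(1)$ and $s\le M$, the right side of (7) is at most $O((1+\lambda)L^8\sqrt{sM})$.

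*The left side of (7).* Where $Y>-\lambda$, the integrand equals
$$\beta\langle U\rangle_s+\beta(f-1)\langle U\rangle\ge\beta\langle U\rangle_s.$$
Elsewhere it is almost everywhere nonnegative. We claim that $\langle U\rangle_s\ge s/4$ whenever $Y>-\lambda$ and $\min_i\ell_i\ge-\tau/4$.

Call a set $D$ of size $k\ge s$ *stiff* if more than half of its margins exceed $\tau\sqrt{k/s}=L\sqrt{k/M}$. A set that is not stiff has $U(D)\ge(k/2)(s/k)=s/2$. For a stiff set, (2) and (R2) give
$$F(x^D)-F(x)\ge kL\sqrt{k/M}\,\big(\tfrac12-\tfrac18-o(1)\big)\ge k\tau/4.$$
So the stiff sets contribute at most $\sum_{k\ge s}(Ne^{-\beta\tau/4})^k\le e^{-\beta\tau s/8}$ to $Z_s$. Since $Z_s\ge e^{-\lambda}$, this is at most $Z_s/2$. The claim follows.

Thus (7) gives
$$\mathbb P\big(Y>-\lambda,\ \min_i\ell_i\ge-\tau/4\big)=O\big((1+\lambda)L^8\beta^{-1}\sqrt{M/s}\big).$$
Finally, $\pi(x)=e^{\beta\ell_i}\pi(x^i)$ implies $\mathbb P(\min_i\ell_i<-\tau/4)\le Ne^{-\beta\tau/4}\le1/(\beta\tau)$. ∎

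Lemma IV.3 gives a ball with a very light boundary. That ball carries almost all of $\pi$, so it is not yet a bottleneck. To find one, we consider states that become typical when the field is shifted slightly in their own favor.

*Proof of Theorem IV.1.* We may assume $\epsilon<1-c$. Let $s$ be a power of two in $[N^{1-c-\epsilon/2},2N^{1-c-\epsilon/2}]$, and put
$$\delta=\frac{\sqrt L}{\rho n}=N^{c/2-1+o(1)},\qquad\kappa=\beta\delta.$$
Since $\kappa s\ge N^{-c/2-\epsilon}/\alpha^2$, it suffices to prove $t_{rel}\ge e^{\kappa s}$. Because $t_{rel}\ge N$, we may assume $\kappa s\ge L$. Then $\beta\ge N^{c/2+\epsilon/2-o(1)}$. Expectations below are conditional on a regular $H$.

*Step 1: most pairs are concentrated.* Call $(h,x)$ *concentrated* if
$$\sum_{x'}\pi_h(x')e^{3\kappa\min(d(x,x'),s)}\le500.\tag{8}$$
Apply Lemma IV.3 at each radius $r\in\{1,2,4,\dots,s\}$ with $r\ge1/\kappa$, taking $\lambda=7\kappa r$. If none of the exceptional events occurs, then the left side of (8) is at most $e^6+\sum_re^{-\kappa r}<500$. So a pair drawn from $p(h)\pi_h(x)$ fails to be concentrated with probability at most
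$$\sum_r8L^{10}\delta\sqrt{rM}\le N^{-\epsilon/4+o(1)}.\tag{9}$$

*Step 2: shifting the field.* For real $\theta$, we have $\pi_{h+\theta x}(x')\propto\pi_h(x')e^{-\beta\theta d(x,x')}$. Define
$$m_\theta(x)=\pi_{h+\theta x}(x)=\frac{\pi_h(x)}{\sum_{x'}\pi_h(x')e^{-\beta\theta d(x,x')}}.\tag{10}$$
Let $\mathcal T=\{x:n\le\zeta^Tx\le3n\}$. Let $\mathcal B$ be the set of $x\in\mathcal T$ for which $(h+\delta x,x)$ is concentrated.

The Gaussian density satisfies
$$\frac{p(h)}{p(h+\theta x)}=\exp\Big(\rho\theta\,\zeta^Tx+\tfrac12\rho\theta^2x^TG^{-1}x\Big).$$
For $|\theta|\le\delta$, the quadratic term is at most $N^{c-1+o(1)}=o(1)$. Change variables to $h+\theta x$, separately for each $x$, with $\theta=\delta$ and with $\theta=-\delta/2$. Using (9), we get
$$\mathbb E\sum_{x\in\mathcal T\setminus\mathcal B}m_\delta(x)\le e^{3\sqrt L+1}N^{-\epsilon/4+o(1)},\qquad\mathbb E\sum_{x\in\mathcal T}m_{-\delta/2}(x)\le e^{1-\sqrt L/2}.$$
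Both bounds tend to zero.

By Lemma II.2, w.h.p. $\mathcal L\subseteq\mathcal T$. For $x\notin\mathcal L$, keeping only $x'=\hat x$ in (10) gives
$$m_\delta(x)\le e^{-\beta(n/L^3-\delta N)}\le e^{-2N}.$$
By Markov's inequality, w.h.p.
$$\sum_{x\notin\mathcal B}m_\delta(x)\le\frac12,\qquad\sum_{x\in\mathcal B}m_{-\delta/2}(x)\le\frac1{2000}.\tag{11}$$
The rest of the proof is deterministic. We assume (11) and write $\pi=\pi_h$.

*Step 3: the mass of $\pi$ is near $\mathcal B$.* Since $m_\delta\ge\pi$, we have $\pi(\mathcal B)\ge1/2$. Put $\varphi(x)=e^{\kappa d(x,\mathcal B)}$. The triangle inequality gives $\varphi(x)e^{-\kappa d(x,x')}\le\varphi(x')$. By (10), therefore,
$$\pi(x)\varphi(x)\le m_\delta(x)\,\mathbb E_\pi\varphi.$$
Summing over $x\notin\mathcal B$ yields $\mathbb E_\pi\varphi\le1+\frac12\mathbb E_\pi\varphi$. Thus
$$\mathbb E_\pi\varphi\le2.\tag{12}$$

*Step 4: some ball is not too heavy.* For $x\in\mathcal B$, let $S_x=\{x':d(x,x')<s\}$. We show that $\pi(S_x)\le2/3$ for some $x\in\mathcal B$.

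Since $\pi(x')\le\pi_{h+\delta x}(x')e^{\kappa d(x,x')}$, condition (8) gives, for every $x\in\mathcal B$,
$$\sum_{x':\,d(x,x')\le s}\pi(x')e^{2\kappa d(x,x')}\le500.\tag{13}$$
Suppose that every $S_x$ has mass above $2/3$. By (13), the ball of radius $s/4$ about each $x\in\mathcal B$ then has mass at least $2/3-500e^{-\kappa s/2}>1/2$. Any two of these balls meet, so $\mathcal B$ has diameter at most $s/2$.

Consequently, if $x\in\mathcal B$ and $d(x,x')>s$, then $d(x',\mathcal B)\ge d(x,x')/2$. Combining (12) and (13),
$$\sum_{x'}\pi(x')e^{\kappa d(x,x')/2}\le502\qquad(x\in\mathcal B).$$
By (10), $\sum_{x\in\mathcal B}m_{-\delta/2}(x)\ge\pi(\mathcal B)/502\ge1/1004$. This contradicts (11).

*Step 5: that ball is a bottleneck.* Take $x\in\mathcal B$ with $\pi(S_x)\le2/3$, and let $\partial S_x$ be the sphere of radius $s$ about $x$. By (8),
$$\frac{\pi(\partial S_x)}{\pi(S_x)}\le e^{\kappa s}\,\frac{\pi_{h+\delta x}(\partial S_x)}{\pi_{h+\delta x}(S_x)}\le1000e^{-2\kappa s}.$$
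Every step out of $S_x$ lands in $\partial S_x$, so $\mathcal D(\mathbf1_{S_x})\le\pi(\partial S_x)$. Also $\operatorname{Var}_\pi(\mathbf1_{S_x})\ge\pi(S_x)/3$. Hence $t_{rel}\ge e^{2\kappa s}/3000\ge e^{\kappa s}$. ∎

## V. Mixing Time above the Critical Temperature

We now show that neither the exponent $c/2$ nor the condition $c<1$ in Theorem IV.1 can be improved, apart from the endpoint $c=1$.

**Theorem V.1.** *There is an absolute constant $C_0$ with the following property. Assume (1) and $M\ge C_0N$, and fix $\epsilon>0$. W.h.p.*
$$t_{rel}\le35N\qquad\text{and}\qquad t_{mix}=O(N^{5/2})$$
*hold simultaneously for all $\alpha^2\ge N^{-c/2+\epsilon}$. If $c>1$, they hold w.h.p. simultaneously for all $\alpha>0$.*

In this section $\ell_i=\ell_i(\hat x)\ge0$ and $\nu(t)=\#\{i:\ell_i\le t\}$.

**Lemma V.2.** *Put $t_*=L^{12}n/N=N^{-c/2+o(1)}$. W.h.p., $a(\nu(t))\le3t$ for all $t\ge t_*$. If $c>1$, this holds w.h.p. for all $t>0$.*

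*Proof.* Write $\hat x=-\mathbf1+2\hat z$, so that $\ell_i=|\eta_i-G_{ii}-2(J\hat z)_i|$. Lemma II.2 and (R1) give $\|J\hat z\|^2\le16L^2n$. Hence at most $64L^6n$ indices have $2|(J\hat z)_i|>t_0$. For any other index, $\ell_i\le t$ implies $\eta_i\ge1-t-2t_0$. By Markov's inequality, w.h.p.
$$\nu(t_0)\le L^7n,\qquad\nu(1/2)\le N^{1-c/8+o(1)}.\tag{14}$$
The second bound proves the lemma for $t_0\le t\le1/2$. For $t\ge1/2$ it is enough that $a\le\sqrt2$.

Now let $t\le t_0$. Fix a regular $H$ and all coordinates of $h$ except $h_i$. The two minimizers of $F$ subject to $x_i=\pm1$ do not depend on $h_i$, and each equals $\hat x$ on a half-line. On each half-line, $\ell_i$ grows with slope one from a nonnegative value, and the other margins stay constant.

Thus $\{\ell_i\le t_0\}$ meets each half-line in an interval of length at most $t_0$, on which $\nu(t_0)$ is constant. At most a fraction $t/t_0$ of this interval has $\ell_i\le t$. If $|\zeta_i|\le\sqrt L$ somewhere on the interval, then by (3) and (R1) the density varies on it by a factor $1+o(1)$.

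Integrating and summing over $i$ gives
$$\mathbb E\big[\nu(t);\ \nu(t_0)\le L^7n,\ \|\zeta\|_\infty\le\sqrt L\big]\le2(t/t_0)L^7n=2L^9nt.$$
Apply Markov's inequality at the $O(L)$ values $t=2^{-j}t_0\ge1/N$. W.h.p. $\nu(t)\le L^{11}nt$ at each of them, and at the smallest one this forces $\nu(t)=0$. Therefore
$$\nu(t)\le2L^{11}nt\qquad(0<t\le t_0).$$
It follows that $a(\nu(t))^2\le4t_*t$, which suffices for $t\ge t_*$. If $c>1$, then $\nu(t_*)\le N^{1-c+o(1)}<1$, so $\nu(t)=0$ for $t\le t_*$. ∎

**Lemma V.3.** *There is an absolute constant $\gamma>0$ with the following property. Suppose that $\|J_S\|\le\gamma a(|S|)$ for all $S$, and that $a(\nu(t))\le3t$ for all $t\ge1/\beta$. Then $t_{rel}\le35N$.*

*Proof.* Choose $K\ge3$ with $9K^{-2}\sum_{j\ge1}j^4e^{2-j}\le1/20$, and put $\gamma=1/(30K)$. Let $k_0$ be the largest $k\in\{0,\dots,N\}$ with $a(k)\le K/\beta$. Let $\Omega=\{\hat x^D:|D|\le k_0\}$.

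*Drift toward $\Omega$.* Suppose that $k_0<N$. At the state $\hat x^D$, let $q_i$ be the probability that updating coordinate $i$ leaves it different from $\hat x_i$. Then
$$q_i\le\exp\big(-\beta[\ell_i+2\hat x_i(J\hat x_D)_i]\big).$$
Put $k=\max(|D|,k_0+1)$ and $t=a(k)/K\ge1/\beta$. For integers $j\ge1$ we have $a(\nu(jt))\le(3j/K)a(k)$. The monotonicity properties of $a$ then give $\nu(jt)\le9j^4k/K^2$.

Let $R=\{i:|(J\hat x_D)_i|>t/4\}$. Any $R'\subseteq R$ of size at most $k$ satisfies
$$|R'|t^2/16\le\|J_{R'\cup D}\|^2k\le2\gamma^2K^2t^2k.$$
Hence $|R|\le k/20$. Grouping the other indices by their margins gives
$$\sum_iq_i\le|R|+\sum_{j\ge1}\nu(jt)e^{2-j}\le k/10.\tag{15}$$

So $|D|$ increases with probability at most $k/(10N)$. Outside $\Omega$, it decreases with probability at least $9k/(10N)$. For $W=2^{|D|}$, it follows that
$$1-\frac{PW}W\ge\frac{k_0+1}N\Big(\frac13\mathbf1_{\Omega^c}-\frac1{10}\mathbf1_\Omega\Big).$$
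Reversibility and the inequality $2f(x)f(x')\le f(x)^2\frac{W(x')}{W(x)}+f(x')^2\frac{W(x)}{W(x')}$ give $\mathcal D(f)\ge\mathbb E_\pi[f^2(1-PW/W)]$. Thus
$$\mathbb E_\pi[f^2;\Omega^c]\le3N\mathcal D(f)+\mathbb E_\pi[f^2;\Omega].\tag{16}$$
This is trivially true when $k_0=N$. Taking $f=1$ shows that $\pi(\Omega)\ge1/2$.

*Variance inside $\Omega$.* Draw $x,x'$ independently from $\pi$. Condition on the set $S$ where they differ and on their common values off $S$. On $S$ they equal $\sigma$ and $-\sigma$, where $\sigma$ has law proportional to $\exp(-\frac\beta2\sigma^TJ_S\sigma)$. The function $\psi=f(x)-f(x')$ is odd in $\sigma$, so its conditional mean is zero.

If $|S|\le2k_0$, then $B=\beta(\|J_S\|I-J_S)$ satisfies $0\preceq B\preceq I/2$. Apply Theorem III.1 and average over the conditioning:
$$\mathbb E[\psi^2;|S|\le2k_0]\le\sum_{i,x,x'}\min\{\pi(x)\pi(x'),\pi(x^i)\pi(x'^i)\}\big(\psi(x,x')-\psi(x^i,x'^i)\big)^2.$$
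The minimum, summed over $x'$, is at most $\min\{\pi(x),\pi(x^i)\}$. The same holds with $x$ and $x'$ exchanged. So the right side is at most
$$4\sum_{i,x}\min\{\pi(x),\pi(x^i)\}\big(f(x)-f(x^i)\big)^2\le16N\mathcal D(f).$$

Subtract a constant from $f$ so that it has mean zero on $\Omega$. Two points of $\Omega$ differ in at most $2k_0$ places, so $2\pi(\Omega)\,\mathbb E_\pi[f^2;\Omega]\le16N\mathcal D(f)$. Together with (16), this gives $\operatorname{Var}_\pi f\le35N\mathcal D(f)$. ∎

*Proof of Theorem V.1.* Take $C_0=(30/\gamma)^2$. If $\alpha^2\ge N^{-c/2+\epsilon}$, then $1/\beta\ge t_*$. So (R2) and Lemma V.2 give the hypotheses of Lemma V.3 throughout both stated ranges. This proves the bound on $t_{rel}$.

If $\beta\le K\sqrt N$, then (4), (R1) and $\|\eta\|_\infty=O(1)$ give $\log(1/\pi_{\min})=O(N^{3/2})$. The bound on $t_{mix}$ follows from (5).

If $\beta>K\sqrt N$, then $k_0=0$ and $\pi(\hat x)\ge1/2$. By (15), the expected distance to $\hat x$ contracts by a factor $1-4/(5N)$ per step until $\hat x$ is reached. The chain therefore reaches $\hat x$ within $O(N\log N)$ steps with probability $7/8$. Started from $\hat x$, it is within total variation distance $1/8$ of $\pi$ after $O(t_{rel})$ steps. Hence $t_{mix}=O(N\log N)$ in this case. ∎

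## VI. Local Minima and the Choice of Temperature

As in [1], a local minimum is a state other than $\hat x$ whose margins are all positive.

**Corollary VI.1.** *Assume (1). If $c<1$, there is a local minimum w.h.p. If $c>1$ and $M\ge C_0N$, there is none w.h.p.*

*Proof.* The indicator of a local minimum shows that $t_{rel}\to\infty$ as $\alpha\to0$. So the second claim follows from Theorem V.1.

For the first claim we use the conductance argument of [1]. Suppose there is no local minimum, and let $S$ be a nonempty set of states with $\hat x\notin S$. The best state of $S$ has a better neighbor outside $S$, so the stationary flow across the cut is at least $\pi(S)2^{-N}/(2N)$. Every cut has a side of this kind. Cheeger's inequality [14] then gives $t_{rel}\le8N^24^N$ at every temperature. For $\alpha^2=N^{-3}$, Theorem IV.1 shows that this fails w.h.p. ∎

For comparison, exact recovery of $x^*$ in the square model has its threshold at $2\log N$ [2], [15].

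For $c<1$ and $M\ge C_0N$, the presence of local minima does not call for a temperature that grows with the SNR. The chain mixes in polynomial time at the noise level $\alpha=1$, and even polynomially far below it. The requirement is
$$\alpha^2\ge e^{-\rho/2}N^{o(1)},$$
which becomes weaker as the SNR increases. As $c$ passes through $1$, this threshold drops from about $N^{-1/2}$ to zero. There is no conflict with the rule $\alpha^2=\Omega(\mathrm{SNR})$ of [1]. That rule concerns a fixed channel that has a local minimum even without noise.

## VII. Conclusion

For Gaussian channels with $C_0N\le M\le N^{1+o(1)}$ and received SNR $(c+o(1))\log N$, the Gibbs sampler passes from polynomial to superpolynomial mixing at $\alpha^2=N^{-c/2+o(1)}$ when $c<1$. When $c>1$, it mixes in polynomial time at every temperature, as it does for orthogonal channels.

The square case $M=N$ is not covered, because our change of measure uses a bound on $\|G^{-1}\|$. We have also not determined the low-temperature behavior at $c=1$, or the exact growth rate of the mixing time inside the slow region.
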